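\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath,amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{EXAMPLE}{Example}
\newenvironment{example}{\begin{EXAMPLE}\rm}{\rm\end{EXAMPLE}}

\newcommand{\code}{{\mathcal{C}}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cF}{{\mathcal{F}}}
\newcommand{\cR}{{\mathcal{R}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dgv}{\delta_{\mathrm{GV}}}

\begin{document}
\sloppy

\title{Densest Hamming Balls and a Gilbert--Varshamov Converse for Binary Irregular Generalized LDPC Code Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the minimum distance of binary irregular generalized LDPC (GLDPC) code ensembles is bounded from above. Both the variable-regular and the unstructured ensemble are treated, with arbitrary linear local codes and degree distributions which stay fixed as the block length $N$ grows. It is shown that, with probability tending to one, no Hamming ball contains more than $e^{o(N)}$ times as many codewords as the ball centered at zero whose radius is larger by $o(N)$. Consequently, for every such ensemble of design rate in $(0,1)$, the typical relative minimum distance is at most an explicit constant lying strictly below the Gilbert--Varshamov distance. It also follows that a typical code is list decodable, with subexponential lists, up to within $o(N)$ of its minimum distance.
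\end{abstract}

\section{Introduction}
Generalized low-density parity-check (GLDPC) codes are of interest largely because a good short code at each check node (CN) promises a large minimum distance at a modest decoding cost. The construction is due to Tanner \cite{Tanner}, and it reduces to that of Gallager \cite{Gallager} when every local code is a single parity-check (SPC) code.

The minimum distance of random GLDPC codes has mostly been studied through the average weight distribution. This was done for regular ensembles in \cite{Boutros,Lentmaier,BargZemor} and for irregular ones in \cite{Flanagan}. Mulholland, Flanagan and Paolini \cite{MFP} treated two ensembles with a mixture of CN types, and observed that mixing tends to move the resulting estimate away from the Gilbert--Varshamov (GV) bound. However, an average can only bound the distance from below, and for irregular ensembles it is predicted to be dominated by atypical graphs \cite{DMU}. These calculations therefore leave open whether the true distance of some ensemble, built from very good local codes, exceeds the GV distance.

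Less is known in the converse direction. The second moment method produces low-weight codewords in regular LDPC ensembles, under conditions which are checked case by case \cite{Rathi,Barak}. Upper bounds valid for every sparse parity-check matrix \cite{BKLM,Shangguan} refine the Hamming and linear programming bounds, and in general they do not reach the GV distance.

In this paper, we answer the question for both ensembles of \cite{MFP}, with any fixed binary linear local codes and degrees. We show that in a typical code the Hamming ball centered at zero is the densest one, up to a factor $e^{o(N)}$ in the count and $o(N)$ in the radius. Any argument which forces exponentially many codewords into \emph{some} ball then bounds the minimum distance by the radius of that ball, rather than by its diameter. In particular, no such ensemble of design rate in $(0,1)$ reaches the GV distance. Read in the other direction, the result gives list decoding up to nearly the minimum distance, with subexponential lists. Bounded lists near capacity are known for Gallager's ensemble at sufficiently large degree \cite{Mosheiff,Silas}. We do not determine the limit of $d_{\min}/N$, and we give no decoding algorithm.

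When a word of weight $j$ is counted with weight $z^j$, $z\le1$, it is classical that a linear code outweighs each of its cosets (see \cite{Sullivan}). That inequality compares only the concave envelopes of the weight spectra, and its analogue for balls is false in general (Example~\ref{ex:false}). Our proof applies it inside small regions of the random graph. It borrows the cavity method with a small random perturbation (cf.\ \cite{CojaPerkins}), the decomposition of a measure into concentrated pieces (cf.\ \cite{Austin}), Chebyshev extrapolation (cf.\ \cite{LinialNisan}), and the comparison of influences by local surgery \cite{AizenmanGrimmett}.

\section{Preliminaries and Notation}
There is a finite set $I_c$ of CN types. Type $t$ has a binary linear local code $\code_t$ of length $s_t$ and dimension $k_t$, with full-rank parity-check matrix $\bar{\mathbf H}_t$, and it receives a fraction $\rho_t>0$ of the $E$ edges. We assume only that some $k_t$ is positive. There are $N$ variable nodes (VNs), and the design rate is
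\[
R=1-\frac EN\sum_{t\in I_c}\rho_t\Big(1-\frac{k_t}{s_t}\Big).
\]
The local codes and degree distributions are fixed as $N\to\infty$, and ``w.h.p.'' means with probability tending to one. Logarithms are natural, $h$ is the binary entropy function, and $\dgv(R)\in[0,1/2]$ solves $h(\delta)=(1-R)\log2$.

\subsection{Ensemble 1}
The graph has $q$ \emph{layers}. Each VN has one socket in each layer, and each layer contains $N\rho_t/s_t$ CNs of type $t$. In every layer, the VN sockets are joined to the CN sockets by an independent uniform bijection. In \cite{MFP} the first bijection is fixed, which only permutes the coordinates of the code.

\subsection{Ensemble 2}
The VN degrees take finitely many positive values, each on a fixed positive fraction of the VNs. All sockets are joined by one uniform bijection. We regard this as a single layer and put $q=1$.

\subsection{Weighted Coset Enumerators}
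In both ensembles every VN has a socket in every layer. We identify an edge with its VN socket $e$, and write $v(e)$ for its VN and $G(e)$ for its CN socket. The bijection $G$ defines the code $\code$.

Let $P$ be a set of \emph{shortened} VNs and $U$ a set of \emph{cut} edges. A \emph{configuration} is a pair $(x,y)$, where $x\in\mathbb F_2^N$ vanishes on $P$ and $y$ assigns a bit to each CN socket. Its \emph{coordinates} are the VNs outside $P$ and the CN sockets. We write $\chi_j=1$ or $-1$ according as coordinate $j$ equals $0$ or $1$.

The \emph{syndrome} $\sigma$ of a configuration has one component for each node. At a CN $a$ of type $t$ it is $\bar{\mathbf H}_ty_a$, where $y_a$ lists the values of the sockets of $a$. At a VN $v$ it lists $x_v+y_{G(e)}$ over the uncut edges $e$ of $v$.

Fix $\gamma>0$ and a twice continuously differentiable function $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\phi'\ge\gamma$. With $|\cdot|$ denoting Hamming weight, put
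\[
w(x,y)=\exp\big(-N\phi(|x|/N)-\gamma|y|\big),
\]
and let $Z_\sigma$ be the sum of $w$ over the configurations of syndrome $\sigma$. Let $Z_{\max}=\max_\sigma Z_\sigma$. When $P=U=\emptyset$, the configurations of syndrome $0$ correspond one-to-one to the codewords of $\code$.

\section{Minimum Distance Results for Ensembles 1 and 2}
Let $A(\alpha)$ be the number of codewords of weight at most $\alpha N$, including the zero word. Let $L(\alpha)$ be the largest number of codewords in a Hamming ball of radius $\alpha N$. Clearly $A(\alpha)\le L(\alpha)$. Our main result is a reverse inequality.

\begin{theorem}\label{thm:main}
For Ensemble 1 or 2 and any $\epsilon>0$, w.h.p.
\[
L(\alpha)\le e^{\epsilon N}A(\alpha+\epsilon)\qquad\text{for all }\alpha\in[0,1].
\]
\end{theorem}

It rests on the following statement, which is proved in Sections~\ref{sec:cut} and~\ref{sec:restore}.

\begin{proposition}\label{prop}
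For $P=U=\emptyset$ and any fixed $\gamma$ and $\phi$ as above, $\Ex\log(Z_{\max}/Z_0)=o(N)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By rounding $\alpha$ up to a grid, it suffices to prove for each fixed $\alpha$ that w.h.p.\ $L(\alpha)\le e^{\epsilon N}A(\alpha+\epsilon/2)$. Choose $\gamma$ with $\gamma(N+E)\le\epsilon N/2$. Choose $\phi$ with $\phi(\alpha)=\gamma\alpha$ and $\phi\ge1$ beyond $\alpha+\epsilon/2$. Then
\[
Z_0\le A(\alpha+\epsilon/2)+(2/e)^N\le2A(\alpha+\epsilon/2).
\]
Let $x_0$ be the center of a densest ball. As $(x,y)$ ranges over the codewords, the configurations $(x+x_0,y)$ share one syndrome. Hence $Z_{\max}\ge e^{-\epsilon N/2}L(\alpha)$. By Proposition~\ref{prop} and Markov's inequality, w.h.p.\ $Z_{\max}\le e^{\epsilon N/4}Z_0$.
\end{proof}

Next we bound the minimum distance. Let $\mathsf H_t(\alpha)$ be the entropy of $\bar{\mathbf H}_t\mathbf n$, where $\mathbf n$ has independent Bernoulli$(\alpha)$ entries, and define
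\begin{align*}
\Gamma(\alpha)&=h(\alpha)-\frac EN\sum_{t\in I_c}\frac{\rho_t}{s_t}\mathsf H_t(\alpha),\\
\bar\alpha&=\inf\{\alpha\in(0,1/2):\Gamma(\alpha)>0\}.
\end{align*}

\begin{theorem}\label{thm:gv}
Consider Ensemble 1 or 2 with $0<R<1$, and let $R_\code\ge R$ be the true rate of $\code$. Then $\bar\alpha<\dgv(R)$, and for any $\epsilon>0$, w.h.p.
\[
d_{\min}/N\le\min\{\bar\alpha,\ \dgv(R_\code)\}+\epsilon .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that $L(\alpha)\ge e^{cN}$, for a constant $c>0$, at a radius $\alpha$ within $\epsilon/2$ of the claimed value. Averaging over the center gives $L(\alpha)\ge|\code|2^{-N}e^{Nh(\alpha)-o(N)}$ for $\alpha\le1/2$. This proves the bound $\dgv(R_\code)$.

For the other bound we use Gallager's entropy argument \cite{Gallager}. Let $\mathbf n\in\mathbb F_2^N$ be Bernoulli$(\alpha)$ noise. The expected number of CNs with a repeated neighbor is $O(1)$. So, by subadditivity over the CNs, w.h.p.\ the entropy of $\mathbf n$ given its coset of $\code$ is at least $N\Gamma(\alpha)-o(N)$. This entropy is also at most $\log L(\alpha+\epsilon/4)+o(N)$. Now take $\alpha<\bar\alpha+\epsilon/4$ with $\Gamma(\alpha)>0$.

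Finally, some type has $k_t<s_t$, and for $\alpha<1/2$ its parity checks are biased, so that $\mathsf H_t(\alpha)<(s_t-k_t)\log2$. Thus $\Gamma(\dgv(R))>0$, and $\bar\alpha<\dgv(R)$ by continuity.
\end{proof}

The gap to $\dgv(R)$ cannot be made uniform over ensembles, since Gallager's ensembles approach the GV distance as the degree grows.

\begin{corollary}
Consider Ensemble 1 or 2, and fix $\alpha\ge\epsilon>0$.
\begin{enumerate}
\item W.h.p.\ every ball of radius $d_{\min}-\epsilon N$ contains at most $e^{\epsilon N}$ codewords.
\item With $\ell_N(\alpha)=N^{-1}\Ex\log L(\alpha)$, w.h.p.
\[
\ell_N(\alpha-\epsilon)-\epsilon\le N^{-1}\log A(\alpha)\le\ell_N(\alpha)+\epsilon .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The first part follows from Theorem~\ref{thm:main}, since $A=1$ below $d_{\min}/N$. Deleting $j$ parity checks multiplies $L(\alpha)$ by a factor between $1$ and $2^j$. So exchanging the CN ends of two edges changes $\log L(\alpha)$ by $O(1)$. The Azuma--Hoeffding inequality for random permutations and Theorem~\ref{thm:main} now give the second part.
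\end{proof}

\begin{example}
For a Hamming code of length $s_t$, all nonzero local syndromes are equally likely. Therefore
\[
\mathsf H_t(\alpha)=h(p_t)+(1-p_t)\log s_t,
\]
where $p_t=(1+s_t(1-2\alpha)^{(s_t+1)/2})/(s_t+1)$. This gives an explicit upper bound to accompany each lower bound plotted in \cite[Fig.~1]{MFP}. For SPC codes of length $s$,
\[
\Gamma(\alpha)=h(\alpha)-(1-R)\,h\big(\tfrac12-\tfrac12(1-2\alpha)^s\big).
\]
The bound of \cite{BKLM} for all such codes of relative distance $\delta$ reads $\Gamma(\delta/2)\le0$. For typical codes, Theorem~\ref{thm:gv} replaces $\delta/2$ by $\delta$.
\end{example}

\begin{example}\label{ex:false}
Theorem~\ref{thm:main} does not follow from linearity alone (cf.\ \cite{DMS}). There are linear codes over $\mathbb F_{64}$ which asymptotically exceed the GV bound \cite{TVZ}. By averaging, such a code has exponentially many codewords in some ball whose relative radius is below its relative distance by a constant. Concatenation with the binary simplex code multiplies all distances by the same factor. It therefore yields binary linear codes violating the conclusion of the theorem.
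\end{example}

\section{Coset Results for Graphs with Cut Edges}\label{sec:cut}
In this section we show that, once a small fraction of the edges has been cut, the zero syndrome is exactly the heaviest one.

\begin{theorem}\label{thm:cut}
Fix $u>0$, $\gamma$ and $\phi$. Let $P$ and $U$ be deterministic, with at least $uN$ cut edges in each layer. Then w.h.p., uniformly in $P$ and $U$, we have $Z_\sigma<Z_0$ for every $\sigma\ne0$.
\end{theorem}

Cut edges are deleted from the graph throughout the section. A node $i$ is \emph{violated} if $\sigma_i\ne0$, and $\|\sigma\|$ is the number of violated nodes. Positive constants $C,c$ may depend on the ensemble, on $u,\gamma,\phi$, and on the radius $r$ below. Expectation under a law $\nu$ is written $\nu[\cdot]$.

\subsection{Regions}
Let $\cR$ be a set of $k\ge1$ nodes, called \emph{roots}, none of them an isolated VN, with $k/N$ small. Fix $r\ge1$. The \emph{region} consists of the CNs within distance $r$ of $\cR$ and all VNs adjacent to them. These nodes and their coordinates are \emph{inner}, and the others are \emph{outer}. An edge from an inner VN to an outer CN is a \emph{port}. The inner nodes, inner coordinates and ports number at most $Kk$ in all, for a constant $K$.

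The \emph{pool} $\Pi$ is the set of outer CN sockets not joined to outer VNs. Its part $\Pi_\ell$ in layer $\ell$ has size at least $uN/2$. Let $\cF$ record the region and all edges other than ports. Every VN with a port is at distance at least $r$ from $\cR$, so reattaching the ports within the pool does not change the region. Hence, given $\cF$, the ports are attached to the pool by a uniform layer-preserving injection.

For an outer syndrome $\tau$, let $Z^o_\tau$ be the sum of $w$ over the outer configurations with that syndrome, and let $\mu_\tau$ be the corresponding probability law. Both are determined by $\cF$. For an inner syndrome $\sigma$, let $\Psi_\sigma(z,y)$ be the sum of $z^{|x'|}e^{-\gamma|y'|}$ over the inner configurations $(x',y')$ which, together with the values $y$ at the ports, give syndrome $\sigma$. By Taylor's theorem,
\begin{equation}\label{eq:factor}
Z_{(\tau,\sigma)}=e^{O(k^2/N)}\,Z^o_\tau\,\mu_\tau[\Psi_\sigma(z,y)],
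\end{equation}
where $z=e^{-\phi'(|x|/N)}\le e^{-\gamma}$ is a function of the outer configuration $(x,y)$. Since $1\le\sum_\sigma\Psi_\sigma\le C^k$,
\begin{equation}\label{eq:compare}
C^{-k}Z^o_\tau\le\max_\sigma Z_{(\tau,\sigma)}\le C^kZ^o_\tau .
\end{equation}

For $m\in[-1,1]^\Pi$, let $\pi_m$ be the product law with $\pi_m[\chi_j]=m_j$. Let $H$ be the matrix which maps the inner coordinates and port values to the inner syndrome. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\pi_m[\Psi_\sigma(z,\cdot)]=\Lambda\sum_\xi(-1)^{\xi\cdot\sigma}\prod_{j\in\mathrm{supp}(\xi H)}\beta_j ,
\end{equation}
where $\Lambda\in[C^{-k},C^k]$ does not depend on $\sigma$. The bias $\beta_j$ is $\beta_0=\tanh(\gamma/2)$ at an inner socket, $(1-z)/(1+z)\ge\beta_0$ at an inner VN, and $m_j$ at the socket of a port.

For a set $S$ of ports, put $X_S=\prod_{e\in S}(\chi_{G(e)}-m_{G(e)})$. Every function $f$ of the port values has a multilinear expansion
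\begin{equation}\label{eq:expand}
f=\sum_S\hat f(S)X_S,\quad\hat f(\emptyset)=\pi_m[f],\quad|\hat f(S)|\le\max|f| .
\end{equation}
Let a law $\nu$ on outer configurations and a vector $m$ be determined by $\cF$. For two independent samples $\chi,\chi'$ from $\nu$, define
\[
O_\ell=\frac1N\sum_{j\in\Pi_\ell}(\chi_j-m_j)(\chi'_j-m_j).
\]
If $B$ is a set of ports and $p=|S\setminus B|$, then
\begin{equation}\label{eq:overlap}
\Ex\big[\nu[X_S]^2\,\big|\,\cF,G|_B\big]\le C^k\max_\ell\nu^{\otimes2}\big[|O_\ell|^p\big].
\end{equation}
Indeed, attaching the ports of $S\setminus B$ independently and uniformly to the whole pool of their layer loses at most a factor $2^p$. Write the square using two samples. Each such port then contributes a factor $NO_\ell/|\Pi_\ell|$, and each port of $S\cap B$ contributes at most $4$. H\"older's inequality gives \eqref{eq:overlap}.

\subsection{Heaviest Syndromes Are Sparse}
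\begin{lemma}\label{lem:sparse}
For each $\eta>0$, w.h.p.\ every $\sigma^*$ with $Z_{\sigma^*}=Z_{\max}$ has $\|\sigma^*\|\le\eta N$.
\end{lemma}

\begin{proof}
Let $\lambda>0$, an integer $n\ge2$ and $T>0$ be constants, to be chosen in that order, and let $p\in(0,T]$. For a vector $\mathbf f$ with an entry $\pm\sqrt{p/N}$ at each coordinate, define $Z_{\sigma,\mathbf f}$ by inserting the factor $e^{\langle\mathbf f,\chi\rangle}$ in $w$. Consider the probability law
\[
Q_p(\sigma,\mathbf f)\propto\big(e^{\lambda\|\sigma\|}Z_{\sigma,\mathbf f}\big)^n .
\]
Its entropy is at most $CN$. So the mean of $\lambda\|\sigma\|+\log Z_{\sigma,\mathbf f}$ under $Q_p$ is within $CN/n$ of its maximum. Since $\log Z_{\sigma,\mathbf f}=\log Z_\sigma+o(N)$, it follows that
\begin{equation}\label{eq:gibbs}
\|\sigma^*\|\le Q_p[\|\sigma\|]+CN/(\lambda n)+o(N).
\end{equation}

Fix a node $i$ other than an isolated VN, and take $\cR=\{i\}$ and $r=1$. Let $Q^o_p$ be the analogous law for the outer system, on pairs $\theta=(\tau,\mathbf f^o)$. Let $\mu_\theta$ be the corresponding law on outer configurations, and put
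\[
\Delta(\theta)=N^{-2}\sum_{j,j'}\mathrm{Cov}_{\mu_\theta}(\chi_j,\chi_{j'})^2 .
\]

We first show that $\Delta$ is usually small. Draw $\theta$ from $Q^o_p$, then draw $\chi^1,\dots,\chi^n$ independently from $\mu_\theta$, and let $\Sigma=N^{-1}\sum_{a<b}\langle\chi^a,\chi^b\rangle$. Summing over $\mathbf f^o$ weights the samples by
\[
\prod_j2\cosh\Big(\sqrt{p/N}\sum_a\chi^a_j\Big)\propto e^{p\Sigma+o(1)} .
\]
In an exponential family the variance of the statistic is the derivative of its mean. As $|\Sigma|\le Cn^2$, we obtain $\int_0^T\mathrm{Var}(\Sigma)\,\mathrm dp\le Cn^2+o(1)$. Given $\theta$, write $\chi^a=m+\bar\chi^a$ with $m=\mu_\theta[\chi]$. The term $N^{-1}\langle\bar\chi^1,\bar\chi^2\rangle$ of $\Sigma$ has variance $\Delta(\theta)$ and is uncorrelated with the other terms. Hence
\begin{equation}\label{eq:pure}
\frac1T\int_0^TQ^o_p[\Delta]\,\mathrm dp\le\frac{Cn^2}T+o(1).
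\end{equation}

Let $\bar z=\mu_\theta[z]$ and
\[
\mathcal E(\theta)=\max_\sigma\big|\mu_\theta[\Psi_\sigma(z,y)]-\pi_m[\Psi_\sigma(\bar z,\cdot)]\big| .
\]
Under $\mu_\theta$, the variance of $|x|/N$ and the means of $|O_\ell|$ are at most $C\Delta^{1/2}$. So \eqref{eq:expand} and \eqref{eq:overlap} give $\Ex[\mathcal E(\theta)\mid\cF]\le C\Delta(\theta)^{1/4}$.

Let $\sigma^\circ$ be the image under $H$ of the indicator of the ports with negative bias. For $\sigma^\circ$, every term of \eqref{eq:fourier} is nonnegative. If $\sigma_i\ne0$, some $\xi$ supported at $i$ has $\xi\cdot\sigma=1$. Node $i$ has no ports, so the term of this $\xi$ is at most $-c$. Therefore
\[
\pi_m[\Psi_\sigma(\bar z,\cdot)]\le\pi_m[\Psi_{\sigma^\circ}(\bar z,\cdot)]-c_1
\]
for a constant $c_1>0$.

The inner entries of $\mathbf f$ change the weights by a factor $1+o(1)$. So if $\mathcal E(\theta)\le c_1/4$, then \eqref{eq:factor} gives $Z_{(\tau,\sigma),\mathbf f}\le(1-2c_2)Z_{(\tau,\sigma^\circ),\mathbf f}$ for a constant $c_2>0$. Choose $\lambda$ with $e^{K\lambda}(1-2c_2)\le1-c_2$. For such $\theta$ we then have $Q_p(\sigma_i\ne0\mid\theta)\le C(1-c_2)^n$.

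By \eqref{eq:compare}, the law of $\theta$ under $Q_p$ is at most $C^nQ^o_p$. Markov's inequality and \eqref{eq:pure} now bound the average over $p$ of $\Ex\,Q_p(\sigma_i\ne0)$ by
\[
C(1-c_2)^n+C^n(n^2/T)^{1/4}+o(1).
\]
Sum over $i$ and insert the result in \eqref{eq:gibbs}. Taking $n$ large and then $T$ large shows that the largest $\|\sigma^*\|$ has expectation $o(N)$.
\end{proof}

\subsection{Dependence Among the Ports}
To exclude the remaining syndromes, we need a statement which holds for all small root sets at once.

\begin{lemma}\label{lem:ports}
Fix $r$ and $C_0,\epsilon,\delta>0$. There is $\eta>0$ such that w.h.p.\ the following holds for every root set with $k\le\eta N$ and
\begin{equation}\label{eq:nearmax}
\max_\tau Z^o_\tau\le C_0^kZ^o_0 .
\end{equation}
There are finitely many laws $\nu$, with weights $\omega_\nu>0$ and vectors $m^\nu\in[0,1]^\Pi$, and a set $B$ of at most $8k$ ports, such that:
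\begin{enumerate}
\item $\mu_0-\sum_\nu\omega_\nu\nu$ is a nonnegative measure of mass at most $\delta^k$, and $z$ is constant under each $\nu$;
\item $\sum_\nu\omega_\nu|\nu[X_S]|\le\delta^k$ whenever $|S\setminus B|>\epsilon k$, where $X_S$ is centered at $m^\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the roots and a value of $\cF$ satisfying \eqref{eq:nearmax}, and put $\kappa=\sqrt{k/N}$. Split $\mu_0$ into at most $N+1$ parts according to $|x|$. While some part $\mu'$ has mass above $e^{-\kappa N}$, choose $m\in\mathbb R^\Pi$ to maximize the mass of
\[
\omega_\nu\nu=e^{-\kappa\|\chi-m\|_2^2}\mu' ,
\]
where $\chi$ is restricted to $\Pi$, and subtract this measure from $\mu'$. Comparison with $m=0$ gives $\omega_\nu\ge e^{-C\kappa N}$, so the process ends. The mass left over is at most $(N+1)e^{-\sqrt{kN}}$, which is at most $\delta^k$ for small $\eta$ and large $N$. This proves the first part.

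Comparing $m$ with $m+a/(2\kappa)$ gives
\begin{equation}\label{eq:subgauss}
\nu\big[e^{\langle a,\chi-m\rangle}\big]\le e^{\|a\|_2^2/(4\kappa)}\qquad(a\in\mathbb R^\Pi).
\end{equation}
In particular $m=\nu[\chi]$. Flipping the sockets in $J=\{j:m_j<0\}$ takes outer syndrome $0$ to a fixed $\tau$, and multiplies $w$ by $\exp(-\gamma\sum_{J}\chi_j)$. By Jensen's inequality,
\[
C_0^k\ge Z^o_\tau/Z^o_0\ge\omega_\nu\exp\Big(\gamma\sum_{j\in J}|m_j|\Big).
\]
Thus $\sum_J|m_j|\le C\kappa N$. Put $m^\nu_j=\max(m_j,0)$.

Suppose that $|a_j|\le2$ for all $j$ and that $1\le p\le Kk$. By \eqref{eq:subgauss}, the $L^p(\nu)$ norm of $\langle a,\chi-m^\nu\rangle$ is at most
\[
C\sqrt{pN/\kappa}+C\kappa N\le C\sqrt\kappa\,N .
\]
Conditioning on one of the two samples, we get $\nu^{\otimes2}[|O_\ell|^p]\le C^k\kappa^{p/2}$.

Call $S$ \emph{heavy} if $\sum_\nu\omega_\nu|\nu[X_S]|>\delta^k$. Given the attachments of any set $B$ of ports, \eqref{eq:overlap} and the Cauchy--Schwarz and Markov inequalities show that $S$ is heavy with probability at most $(C/\delta^2)^k\kappa^{|S\setminus B|/2}$.

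Start with $B=\emptyset$, and repeatedly add to $B$ a heavy set having more than $\epsilon k$ new ports. If this stops with $|B|\le8k$, the second part holds. Otherwise there is a sequence of at most $8/\epsilon+1$ heavy sets whose union has more than $8k$ ports. Expose their attachments in order and sum over all sequences. This event has probability at most $C_1^k\kappa^{4k}=C_1^k(k/N)^{2k}$, where $C_1$ depends also on $C_0$, $\epsilon$ and $\delta$.

There are at most $(CN/k)^k$ root sets of size $k$. The total failure probability is therefore at most $\sum_{1\le k\le\eta N}(CC_1k/N)^k$, which is $o(1)$ for small $\eta$.
\end{proof}

\subsection{Local Improvement of a Syndrome}
A \emph{cell} is a connected set $T$ of nodes with one root. \emph{Depth} is distance from the root within $T$. An edge with exactly one end in $T$ is a \emph{boundary} edge. Some boundary edges are \emph{frozen}, meaning that the values $b$ of their CN sockets are prescribed. The others are \emph{open}, and must have their VN in $T$. The \emph{complexity} of the cell is the number of frozen edges plus the number of edges within $T$ outside a spanning tree.

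Define $\psi_\sigma(z,b,y)$ in the same way as $\Psi_\sigma$, by summing over the unfrozen coordinates of $T$. It depends on $y$ through the sockets of the open edges.

\begin{lemma}\label{lem:local}
There are $g\in(0,1/2)$ and an integer $D$, depending only on the ensemble and $\gamma$, with the following property. Let a cell have complexity at most $24$ and no boundary edge at depth less than $D$. Let $\sigma$ violate the root, and no node which has an open edge. Then there is a convex combination $\psi'$ of the functions $\psi_{\sigma'}$, with coefficients independent of $z$, $b$ and $m$, such that
\[
\pi_m[\psi']>0\quad\text{and}\quad\pi_m[\psi']\ge(1+g)\,\pi_m[\psi_\sigma]
\]
for all $0<z\le e^{-\gamma}$, all $b$ and all $m\ge0$.
\end{lemma}

\begin{proof}
Write $Hb$ for the contribution of the frozen values to the syndrome. All biases in \eqref{eq:fourier} are now nonnegative. So the products there define, after normalization, a probability law on $\xi=(\xi_i)_{i\in T}$, and
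\[
\pi_m[\psi_{\sigma'}]=\Lambda'\,\Theta(\sigma'+Hb),\qquad\Theta(\sigma')=\Ex(-1)^{\xi\cdot\sigma'} .
\]
Here $\Lambda'>0$ does not depend on $\sigma'$. Moreover $\Theta\ge0$, since $\psi_{\sigma'}\ge0$, and $\Theta(0)=1$.

Under this law only adjacent nodes interact, through a factor $1$ or $\beta_0$ for each edge. At a node without open edges all biases are at least $\beta_0$. Given the other nodes, each value of $\xi_i$ there has probability at least some constant $g\in(0,1/2)$. Thus any nontrivial character of $\xi_i$ has conditional mean at most $1-2g$ in modulus. Choose $J$ with $(1-2g)^{(J-24)/2}\le2^{-25}$. Let $b'$ denote a uniformly random vector of frozen values.

Suppose first that $\sigma$ violates at least $J$ nodes. Then $\sigma+Hb$ is nonzero at $J-24$ or more of them. At least half of these lie on one side of the bipartite graph, and so are conditionally independent. Hence $\Theta(\sigma+Hb)\le2^{-25}$. Taking $\sigma'=Hb'$ gives a mean value of $\Theta(\sigma'+Hb)$ of at least $2^{-24}$, as required.

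Now suppose that fewer than $J$ nodes are violated. Mark these nodes, and the ends of the edges outside a breadth-first tree. Choose $D'$ such that
\[
\delta'=2(J+48)(1-\beta_0^2)^{D'}\le2^{-25}g,
\]
and put $D=(J+48)D'+1$. One of the depth intervals $(iD',(i+1)D']$, $0\le i<J+48$, contains no marked node.

Freeze also the non-tree edges deeper than this interval, and include their values in $b$. At most $24$ edges are then frozen. It suffices to prove the inequality for each value of the enlarged $b$, because we may then sum over the new values with their weights. Write $\sigma=\sigma^-+\sigma^+$ for the parts shallower and deeper than the interval.

Given $\xi$ at depths up to $iD'$, the deeper values form a Markov chain along the tree. Any two rows of a transition matrix are within a factor $\beta_0^2$ of each other. So two copies of the chain can be coupled to merge at each step with probability at least $\beta_0^2$, and to agree afterwards. The syndrome $\sigma^++Hb$ is supported on at most $J+48$ nodes, all deeper than the interval. The conditional mean of its character therefore varies by at most $\delta'$. Since the root is violated, $\Theta(\sigma^-)\le1-2g$, and so
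\[
\Theta(\sigma+Hb)\le(1-2g)\,\Theta(\sigma^++Hb)+\delta' .
\]
Take $\sigma'=\sigma^+$ with probability $1-g$, and $\sigma'=Hb'$ with probability $g$. The mean of $\Theta(\sigma'+Hb)$ is at least
\[
(1-g)\,\Theta(\sigma^++Hb)+2^{-24}g\ge(1+g)\,\Theta(\sigma+Hb).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cut}}
Take $g$ and $D$ from Lemma~\ref{lem:local}, and let $r=2D+1$. The constants $\epsilon,\delta,\eta$ are chosen at the end, and $C$ does not depend on them.

The expected number of sets of $j$ nodes which span more than $(1+1/K)j$ edges is at most
\[
\binom{CN}{j}2^{Cj}\Big(\frac{Cj}N\Big)^{(1+1/K)j}\le\big(C(j/N)^{1/K}\big)^j .
\]
So for small $\eta$, w.h.p.\ there is no such set with $j\le K\eta N$. Assume this, and the conclusions of Lemmas~\ref{lem:sparse} and~\ref{lem:ports}. Suppose that $Z_\sigma=Z_{\max}$ for some $\sigma\ne0$.

\emph{Cells.} Let $\cR$ be a maximal set of violated nodes at pairwise distance greater than $2D$, so that $1\le k\le\eta N$. Every violated node is within distance $2D$ of $\cR$. Hence it is inner and has no port. The outer syndrome is thus zero, and \eqref{eq:compare} gives both \eqref{eq:nearmax} and
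\[
\zeta:=Z_{\max}/Z^o_0\ge C^{-k}.
\]
Take the laws $\nu$ and the set $B$ from Lemma~\ref{lem:ports}.

A breadth-first forest grown from $\cR$ divides the region into $k$ cells. Each contains the ball of radius $D$ about its root. The region has at most $k$ more edges than nodes, so at most $2k$ of its edges lie outside the forest. Freeze the edges between cells and the ports in $B$. The complexities sum to at most $4k+8k$. So Lemma~\ref{lem:local} applies to at least $k/2$ cells, which we call \emph{good}.

\emph{An interpolating polynomial.} Let $\psi_i$ be the function of cell $i$ for the syndrome $\sigma$. For each $\nu$ and each vector $b$ of frozen values, put
\[
\tilde\psi_i=\psi'_i\,\frac{\pi_{m^\nu}[\psi_i]}{\pi_{m^\nu}[\psi'_i]}\le\frac{\psi'_i}{1+g}
\]
for a good cell, and $\tilde\psi_i=\psi_i$ otherwise. Let $b^\circ$ be the part of $b$ on the edges between cells, and let $I_b$ be the indicator that the ports in $B$ have the values prescribed by $b$. Define
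\[
\Phi(s)=\sum_{\nu,b}\omega_\nu e^{-\gamma|b^\circ|}\,\nu\Big[I_b\prod_i\big(\psi_i+s(\tilde\psi_i-\psi_i)\big)\Big].
\]
Then $\Phi(0)=\sum_\nu\omega_\nu\nu[\Psi_\sigma]$. By \eqref{eq:factor} and the first part of Lemma~\ref{lem:ports},
\begin{equation}\label{eq:phi0}
\Phi(0)\ge e^{-C\eta k}\zeta-(C\delta)^k .
\end{equation}

Let $s\in[1/2,1]$. The factor of a good cell is at most $(1-s)\psi_i+s\psi_i'/(1+g)$. This is a nonnegative combination of the functions $\psi_{\sigma'}$ of that cell. Its coefficients do not depend on $\nu$ or $b$, and they sum to at most $1-g/4$. Expanding the product, and using $Z_{\sigma'}\le Z_{\max}$ for every $\sigma'$, we get
\begin{equation}\label{eq:phis}
0\le\Phi(s)\le(1-g/4)^{k/2}e^{C\eta k}\zeta .
\end{equation}

Next we show that $\Phi$ is close to a polynomial of low degree. Each term in the coefficient of $s^j$ contains $j$ factors $\tilde\psi_i-\psi_i$. These have mean zero under $\pi_{m^\nu}$, and different cells depend on disjoint sets of ports outside $B$. So the expansion \eqref{eq:expand} of such a term involves only sets $S$ with $|S\setminus B|\ge j$, and its coefficients are at most $C^k$. By the second part of Lemma~\ref{lem:ports}, the terms of degree above $\epsilon k$ contribute at most $(C\delta)^k$ to $|\Phi|$ on $[0,1]$.

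By the extremal property of Chebyshev polynomials, a polynomial $f$ of degree $d$ satisfies $|f(0)|\le6^d\max_{[1/2,1]}|f|$. Apply this to the low-degree part of $\Phi$, use \eqref{eq:phi0} and \eqref{eq:phis}, and divide by $\zeta$. This yields
\[
1\le\big(6^\epsilon(1-g/4)^{1/2}e^{2C\eta}\big)^k+\big(6^\epsilon e^{C\eta}C\delta\big)^k .
\]
Choose $\epsilon$ with $6^\epsilon(1-g/4)^{1/2}<1$. Then choose $\delta$, and finally $\eta$, so small that the two bases sum to less than $1$. This is a contradiction for every $k\ge1$. \hfill$\square$

\section{Restoring the Cut Edges}\label{sec:restore}
A single restored edge could in principle destroy every low-weight codeword. We show that, on average, restoring a few random edges costs at most a constant times as much as shortening a few random VNs. In this section no constant depends on $u$.

Fix $\alpha_0,p_0\in(0,1/4)$. Draw $p$ uniformly from $[p_0,2p_0]$, and place each VN in $P$ independently with probability $p$. For a set $\cA$ of pairs $(x,y)$, define
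\[
F(\cA,P)=\log\Big(1+\sum_{(x,y)\in\cA,\ x_P=0}w(x,y)\Big)\in[0,CN].
\]
Let $\cA(G,U)$ be the set of pairs of syndrome $0$ with $|x|\ge\alpha_0N$. Put $f(n)=\Ex F(\cA(G,U),P)$, where $U$ is a uniformly random set of $n$ edges in each layer.

\begin{lemma}\label{lem:restore}
For each $\epsilon>0$ there is $u\in(0,\epsilon)$ such that, for all large $N$, some $n_0\in[uN,2uN]$ satisfies $f(n_0)\le f(0)+\epsilon N$.
\end{lemma}

\begin{proof}
\emph{The cost of shortening.} Let $(\cA,V)$ be independent of $P$, where $V$ is a set of at most $C$ VNs with $\Pr(v\in V\mid\cA)\le C/N$ for every $v$. We claim that
\begin{equation}\label{eq:influence}
\Ex\big[F(\cA,P\setminus V)-F(\cA,P\cup V)\big]\le C' .
\end{equation}
For fixed $\cA$ and $p$, the sum of the expected differences over the singletons $V=\{v\}$ is minus the derivative of $\Ex F$ in $p$. Its average over $p$ is therefore at most $CN/p_0$. For general $V$, shorten its VNs one at a time. Prescribing the status of the others costs at most a factor $p_0^{-|V|}$, and \eqref{eq:influence} follows.

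\emph{Charges.} Let $\mathbf e_\ell$ be the unit vectors of $\mathbb Z^q$. The \emph{charge} of an edge $e$ in layer $\ell$ is $(x_{v(e)}-y_{G(e)})\mathbf e_\ell$, with the difference taken in $\mathbb Z$. Switching a VN from $0$ to $1$ adds its vector of layer degrees to the total charge. Switching a CN in layer $\ell$ from zero to a local codeword of weight $j$ adds $-j\mathbf e_\ell$.

These vectors positively span $\mathbb R^q$. So their nonnegative integer combinations form a subgroup $\mathcal L$ of finite index, and $D_0\mathbb Z^q\subseteq\mathcal L$ for some $D_0\ge1$. The total charge of any element of $\cA(G,U)$ lies in $\mathcal L$.

\emph{Halving the cut set.} Let $\alpha_1=\alpha_0/(8d_v)$, where $d_v$ is the largest VN degree, and fix an integer $M\ge2D_0/\alpha_1$. Only constants with subscript $M$ depend on $M$. For small $u$ and $n=2^jM\le2uN$, $j\ge1$, we will show that
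\begin{equation}\label{eq:halve}
\begin{aligned}
f(n)&\le f(n/2)+C_Mn+CNe^{-cn},\\
f(M)&\le f(0)+C_M .
\end{aligned}
\end{equation}
Take $n_0\in[uN,2uN]$ of the form $2^jM$. Summing \eqref{eq:halve} gives $f(n_0)-f(0)\le C_MuN+CNe^{-cM}$. The lemma follows on choosing first $M$ and then $u$.

Let $U'$ be a random set of $n/2$ edges per layer, disjoint from $U$. Split $U$ at random into $n/M$ \emph{bundles} with $M$ edges per layer, and let $U_i$ be what remains after the first $i$ bundles are removed. Let $\cA_i(G)$ consist of those elements of $\cA(G,U_i\cup U')$ for which, in each layer, at least $\alpha_1n-D_0i$ edges $e\in U'$ have $y_{G(e)}=1$. This threshold is never below $\alpha_1n/2$.

Each element of $\cA(G,U)$ has at least $\alpha_0N/2$ uncut edges of value $1$ in every layer. By Hoeffding's inequality, it lies in $\cA_0(G)$ except with probability $qe^{-cn}$. So half of the total weight is retained, except with probability $2qe^{-cn}$, and
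\[
f(n)\le\Ex F(\cA_0(G),P)+\log2+CNe^{-cn}.
\]
Also $\Ex F(\cA_{n/M}(G),P)\le f(n/2)$. For the first line of \eqref{eq:halve}, it remains to show that
\begin{equation}\label{eq:step}
\Ex\big[F(\cA_i(G),P)-F(\cA_{i+1}(G),P)\big]\le C_M .
\end{equation}

\emph{The surgery.} Let $W=U_i\setminus U_{i+1}$, listed in random order within each layer. There are $4^{qM}$ \emph{patterns} of values at the two ends of its edges. For each pattern, fix a list of switchings which brings its total charge to a vector $\mathbf r\in\{0,\dots,D_0-1\}^q$.

Make the following independent uniform choices. For each switching, choose a node of the required degree, or type and layer. For each socket to be switched on, choose a \emph{helper} edge in its layer. In each layer $\ell$, choose $r_\ell$ edges of $U'$, called \emph{sinks}. Now form $G'$ by exchanging the CN ends of pairs of edges as follows.
\begin{enumerate}
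\item Exchange the edge at each socket to be switched on with its helper. Of the two resulting edges, the one not at that socket becomes the helper. Call it positive if the socket belongs to a VN, and negative otherwise.
\item In each layer, pair positive and negative edges, among the helpers and the charged edges of $W$, by a fixed rule. Exchange each pair.
\item Exchange the $r_\ell$ remaining positive edges with the sinks.
\end{enumerate}
Let $V$ consist of the VNs of $W$, of the final helpers, and of the edges of $G'$ at the chosen nodes. Let $\cA'$ be the set of elements of $\cA_{i+1}(G')$ with $y_{G'(e)}=0$ at every sink $e$.

We check that \eqref{eq:influence} applies. Condition on $U_{i+1}$, $U'$ and the sinks. The tuple formed by $G$, $W$, the chosen nodes and the helpers has density at most $C_M$ with respect to the uniform product law. Each exchange is an involution on such tuples. Under the uniform law, the final $W$, nodes and helpers are therefore uniform and independent of $G'$, which determines $\cA'$. The quantity
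\[
\mathcal D=F(\cA',P\setminus V)-F(\cA',P\cup V)
\]
is nonnegative, so \eqref{eq:influence} gives $\Ex\mathcal D\le C_M$ for each pattern.

\emph{Its effect.} Take an element of $\cA_i(G)$ with the given pattern and $x_P=0$. Call the choices \emph{suitable} for it if:
\begin{itemize}
\item the edges at the chosen nodes, the helpers and the sinks are all distinct, and only the sinks lie in $U\cup U'$;
\item every edge at a chosen node has its VN in $P$;
\item the CN sockets of the helpers and sinks have value $1$.
\end{itemize}
By the bounded differences inequality, with probability $1-e^{-cN}$ each kind of node has at least $cN$ members all of whose edges have their VN in $P$. The complementary event contributes $o(1)$ to \eqref{eq:step}. Otherwise, for small $u$, the choices are suitable with probability at least $c_M$.

For suitable choices the chosen nodes are all zero. Switching them on gives an element of $\cA'$ which vanishes on $P\setminus V$. Indeed, the exchanges cancel every charge outside $U_{i+1}\cup U'$, and at most $D_0$ edges of $U'$ per layer lose the value $1$. This map is injective, and it changes $w$ by a bounded factor.

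Use the pattern which carries the largest weight. With probability at least $c_M/2$, the choices are suitable for a fraction $c_M/2$ of that weight. In that case
\[
F(\cA_i(G),P)\le F(\cA',P\setminus V)+C_M .
\]
For the same choices, consider an element of $\cA'$ which vanishes on $V$. It is zero at the CN socket of every exchanged edge, and at the VN of every exchanged edge other than a sink. So it also belongs to $\cA_{i+1}(G)$, and
\[
F(\cA',P\cup V)\le F(\cA_{i+1}(G),P).
\]
The difference in \eqref{eq:step} is thus at most $C_M+\mathcal D$, with conditional probability at least $c_M/2$. Summing the bounds on $\Ex\mathcal D$ over all patterns proves \eqref{eq:step}.

For the second line of \eqref{eq:halve}, repeat the argument with $W=U$, no set $U'$ and no threshold. The charge of $W$ is then the total charge, which lies in the group $\mathcal L$. So we may take $\mathbf r=0$, and no sinks are needed.
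\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Take $n_0$ from Lemma~\ref{lem:restore}, with $P$ and $U$ random as above. Write $Z_\sigma(P,U)$ for the corresponding sums, and $Z_\sigma$ for those with $P=U=\emptyset$.

Among the configurations counted by $Z_{\max}$, keep those with the heaviest restriction to $P$, and set that restriction to zero. They still share one syndrome, and their weights do not decrease. Cutting edges only merges syndromes. Hence $\max_\sigma Z_\sigma(P,U)\ge2^{-|P|}Z_{\max}$.

By Theorem~\ref{thm:cut}, w.h.p.\ this maximum equals $Z_0(P,U)$. The configurations with $|x|<\alpha_0N$ contribute at most $2^{|U|}e^{Nh(\alpha_0)}$ to it. Since $\log Z_{\max}\le CN$, we obtain
\[
\Ex\log Z_{\max}\le f(n_0)+\big(2p_0+2q\epsilon+h(\alpha_0)+o(1)\big)N .
\]
Finally, $f(n_0)\le f(0)+\epsilon N$, and $f(0)\le\Ex\log(1+Z_0)\le\Ex\log Z_0+\log2$. As $p_0$, $\alpha_0$ and $\epsilon$ are arbitrary, the result follows.
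\end{proof}

\begin{thebibliography}{99}
\bibitem{Tanner} R.~M. Tanner, ``A recursive approach to low complexity codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~5, 1981.
\bibitem{Gallager} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{Boutros} J.~Boutros, O.~Pothier, and G.~Z\'emor, ``Generalized low density (Tanner) codes,'' in \emph{Proc. IEEE ICC}, 1999.
\bibitem{Lentmaier} M.~Lentmaier and K.~Sh. Zigangirov, ``On generalized low-density parity-check codes based on Hamming component codes,'' \emph{IEEE Commun. Lett.}, vol.~3, no.~8, 1999.
\bibitem{BargZemor} A.~Barg and G.~Z\'emor, ``Distance properties of expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~1, 2006.
\bibitem{Flanagan} M.~F. Flanagan, E.~Paolini, M.~Chiani, and M.~P.~C. Fossorier, ``Spectral shape of doubly-generalized LDPC codes: Efficient and exact evaluation,'' arXiv:1204.2435, 2012.
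\bibitem{MFP} I.~P. Mulholland, M.~F. Flanagan, and E.~Paolini, ``Minimum distance distribution of irregular generalized LDPC code ensembles,'' arXiv:1302.0522, 2013.
\bibitem{DMU} C.~Di, A.~Montanari, and R.~Urbanke, ``Weight distributions of LDPC code ensembles: Combinatorics meets statistical physics,'' in \emph{Proc. IEEE ISIT}, 2004.
\bibitem{Rathi} V.~Rathi, ``On the asymptotic weight and stopping set distribution of regular LDPC ensembles,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~9, 2006.
\bibitem{Barak} O.~Barak and D.~Burshtein, ``Lower bounds on the error rate of LDPC code ensembles,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~11, 2007.
\bibitem{BKLM} D.~Burshtein, M.~Krivelevich, S.~Litsyn, and G.~Miller, ``Upper bounds on the rate of LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~9, 2002.
\bibitem{Shangguan} C.~Shangguan and Y.~Yang, ``Improved rate-versus-distance upper bounds for LDPC codes,'' arXiv:2605.01213, 2026.
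\bibitem{Mosheiff} J.~Mosheiff, N.~Resch, N.~Ron-Zewi, S.~Silas, and M.~Wootters, ``LDPC codes achieve list decoding capacity,'' arXiv:1909.06430, 2019.
\bibitem{Silas} S.~Silas, ``The list size of random linear and LDPC codes at capacity,'' arXiv:2609.06570, 2026.
\bibitem{Sullivan} D.~D. Sullivan, ``A fundamental inequality between the probabilities of binary subgroups and cosets,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, no.~1, 1967.
\bibitem{CojaPerkins} A.~Coja-Oghlan and W.~Perkins, ``Bethe states of random factor graphs,'' \emph{Commun. Math. Phys.}, vol.~366, 2019.
\bibitem{Austin} T.~Austin, ``Measure concentration and the weak Pinsker property,'' \emph{Publ. Math. IH\'ES}, vol.~128, 2018.
\bibitem{LinialNisan} N.~Linial and N.~Nisan, ``Approximate inclusion-exclusion,'' \emph{Combinatorica}, vol.~10, 1990.
\bibitem{AizenmanGrimmett} M.~Aizenman and G.~Grimmett, ``Strict monotonicity for critical points in percolation and ferromagnetic models,'' \emph{J. Stat. Phys.}, vol.~63, 1991.
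\bibitem{DMS} I.~Dumer, D.~Micciancio, and M.~Sudan, ``Hardness of approximating the minimum distance of a linear code,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~1, 2003.
\bibitem{TVZ} M.~A. Tsfasman, S.~G. Vl\u{a}du\c{t}, and T.~Zink, ``Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,'' \emph{Math. Nachr.}, vol.~109, 1982.
\end{thebibliography}

\end{document}
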